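# Universal Consistency of a Random Shift Is Not Borel and May Require a Non-Computable Learner

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sampler is universally consistent (UC) if some learner recovers every measurable [0,1]-valued target from its noiseless labels, almost surely in L². We ask whether this learner can be found when the sampler is a known low-discrepancy sequence with one uniform random shift. In every dimension d, we associate with each countable tree a sequence of rational points with discrepancy O((log n)^d/n) and dispersion O(n^{-1/d}). Allowing all Borel learners, we prove that its random shift is UC if and only if the tree has an infinite branch. It follows that (i) UC is not a Borel property of the sequence, nor even a coanalytic one; (ii) no Borel rule, even one given the whole sequence, selects a consistent learner whenever one exists; (iii) some computable low-discrepancy sequence has a consistent learner but no computable one.

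## 1 INTRODUCTION

Teytaud, Gelly and Mary (2007) study how much randomness a sampler needs in regression. They call a sampler UC when at least one learner makes it almost surely consistent for all measurable targets, and they consider two levels of derandomization:

1. **Finitely many random bits per point.** Such a sampler is never UC (their Theorem 2.3).
2. **One uniform shift of a deterministic sequence.** Their Theorem 2.4 states that this sampler is UC if the discrepancy tends to 0 and the dispersion is O(n^{-1/d}).

The definition only asks that a learner exist. We ask whether the learner can be obtained from the sampler. Random shifts look like the most favourable case, since every point is uniformly distributed and all relative positions are known in advance.

**Results about a fixed method.** Shifted Riemann sums converge almost everywhere along nested grids (Jessen, 1934). Along other sequences of grids they can diverge for bounded functions (Rudin, 1964). Averages over shifted low-discrepancy points converge in probability for integrable functions (Hofstadler and Rudolf, 2023), and scrambled nets satisfy a strong law in L^p for p > 1 (Owen and Rudolf, 2021). Divergence of averages does not rule out UC, because a learner may discard points, reweight them according to their labels, or check one part of the sample against another.

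**Results about all methods.** No regression procedure is consistent for all ergodic processes (Nobel, 1999). The work closest to our question is (Hanneke, 2021), where the loss is measured along the future of the sampling process. It characterizes the processes that admit a universally consistent learner and shows that no single inductive learner serves them all. In both impossibility results the learner is not told the law of the process. Here the law is given completely, and the loss is the fixed Lebesgue loss. Coding by trees is a standard way to prove that a property is not Borel; see (Kechris, 1995) and, in ergodic theory, (Foreman et al., 2011).

**Overview of results.** We answer three questions, for noiseless labels and almost sure convergence. Learners are Borel maps, except where we require computability.

1. *Is there a Borel criterion for UC of a shifted sequence?* No. On an explicit family of low-discrepancy sequences indexed by trees, UC is equivalent to the existence of an infinite branch (th. 2.3, 2.4 and 3.2).
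2. *If the sequence is known to be UC, can a learner be selected from it?* Not by any Borel rule, or any countable list of Borel rules (th. 3.3).
3. *Does a computable UC sequence have a computable learner?* Not always (th. 3.4).

Trees without an infinite branch also give counterexamples to Theorem 2.4 of (Teytaud et al., 2007) as stated. Its version for convergence in probability is true (section 3.1).

## 2 MATHEMATICAL ANALYSIS

Let $D=(\mathbb R/\mathbb Z)^d$, identified with $[0,1)^d$, with Lebesgue measure $\lambda$. Throughout, $s$ is uniform on $D$.

**Definition 2.1** A *learner* is a sequence of Borel maps $L_n:(D\times[0,1])^n\times[0,1]\to L^2(D)$. The last argument is a private uniform seed $\theta$. The learner is *consistent* for a sequence $y=(y_n)_{n\ge1}$ in $D$ if, for every Borel $f:D\to[0,1]$,
$$L_n\big((s+y_i,\,f(s+y_i))_{i\le n},\,\theta\big)\to f\quad\text{in }L^2(D),\text{ almost surely.}$$
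The sequence $y$ is *UC* if some learner is consistent for it.

In (Teytaud et al., 2007), learners must also be computable and use finitely many random bits per run. Theorem 2.4 applies in particular to those learners. We return to computability in section 3.3.

A *node* is a finite sequence of natural numbers, and the empty sequence is the root. We write $|v|$ for the length of $v$, $v\preceq u$ if $v$ is a prefix of $u$, and $wj$ for $w$ followed by the integer $j$. A *tree* is a nonempty set of nodes closed under prefixes. It is *well-founded* if it has no infinite branch. An *antichain* is a set of pairwise incomparable nodes.

**Definition 2.2** Let $\eta_k=2^{-k-4}$. Assign distinct primes $p_v\ge1/\eta_{|v|}$ to the non-root nodes, in a computable way. Put
$$C_v=(p_v^{-1}\mathbb Z/\mathbb Z)^d,\qquad C_v^*=\{c\in C_v:\|c_1\|\ge\eta_{|v|}\},$$
where $c_1$ is the first coordinate and $\|\cdot\|$ is the distance to $0$ in $\mathbb R/\mathbb Z$. For a node $u$ and a tree $T$, put
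$$Y_u=\sum_{\emptyset\ne v\preceq u}C_v^*,\qquad Y_T=\bigcup_{u\in T}Y_u,$$
with $Y_\emptyset=\{0\}$.

Since the primes are distinct, the group $\Gamma=\sum_vC_v$ is a direct sum, and the sets $Y_u$ are disjoint. The set $C_v^*$ omits a proportion at most $2\eta_{|v|}+1/p_v\le3\eta_{|v|}$ of $C_v$.

**Theorem 2.3 (A branch is enough)** *If $T$ has an infinite branch, every sequence with range $Y_T$ is UC. The learner can be a histogram, computable from the branch and the sequence of rationals.*

**Proof:** Divide $D$ into $m^d$ cubes of side $1/m$. Let $P$ be a finite list of points with a proportion at least $m^{-d}/2$ in each cube. Define $\hat f$ on each shifted cube $s+I$ as the mean of $f(s+y)$ over $y\in P\cap I$. For continuous $q$, writing $f=(f-q)+q$ gives
$$\|\hat f-f\|_1\le\frac2{|P|}\sum_{y\in P}|f-q|(s+y)+\operatorname{osc}(q,1/m)+\|f-q\|_1,\tag{1}$$
where $\operatorname{osc}(q,1/m)$ is the largest oscillation of $q$ on a cube of side $1/m$.

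Let $u_k$ be the node of length $k$ on the branch. The set $Y_{u_k}$ is a disjoint union of translates of $C^*_{u_k}$. So each cube $I$ contains a proportion at least $\lambda(I)-(d+3)\eta_k$ of it. For large $k$ we may therefore take $P=Y_{u_k}$ and $m=m_k$, the largest integer with $m_k^{-d}\ge2(d+3)\eta_k$. Call the resulting histogram $\hat f_k$, and note that $m_k\to\infty$.

The set $Y_{u_k}$ fills a proportion at least $1-3\sum_{j\ge1}\eta_j>1/2$ of the group $H_k=C_{u_1}+\dots+C_{u_k}$. These groups increase and have dense union. The averages of an integrable $g$ over $s+H_k$ therefore form a reverse martingale. Its limit is invariant under a dense subgroup, so it equals $\int g$ almost surely; this is Jessen's theorem. By (1),
$$\limsup_k\|\hat f_k-f\|_1\le5\|f-q\|_1\quad\text{almost surely.}$$
Let $q$ run through a sequence tending to $f$ in $L^1$. Since $f$ and $\hat f_k$ take values in $[0,1]$, we get $\hat f_k\to f$ in $L^2$ almost surely. At time $n$ the learner outputs $\hat f_k$ for the largest usable $k$ with $Y_{u_k}\subset\{y_1,\dots,y_n\}$, and outputs $0$ if there is none. ∎

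**Theorem 2.4 (A branch is necessary)** *If $T$ is well-founded, no sequence with range $Y_T$ is UC.*

**Interpretation:** A well-founded tree may have arbitrarily long branches, and a learner may compare the labels on all of them. The proof must allow for such comparisons. We turn a supposed learner into a score $h$ on label patterns, which measures the chance that the learner keeps reporting a small integral. We show that, after a sparse random erasure of labels, the mean score is almost determined by finitely many labels. This lets us replace random patterns by genuine targets step by step. The limit is a target with large integral and positive score, which is a contradiction.

For the rest of section 2, $T$ is well-founded and $Y=Y_T$.

### 2.1 Trees and Random Fields

For $J\subset T$, a finite set $W\subset T$ and $i\in\mathbb N$, put
$$Z(J)=\bigcup\{Y_u: u\in T,\ v\preceq u\text{ for some }v\in J\},\qquad J(W,i)=\{wj\in T:w\in W,\ j\ge i\}.$$
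If $W$ is a finite subtree, let $\partial W$ be the set of nodes of $T\setminus W$ whose parent is in $W$. Then $Y$ is the disjoint union of $Y_W$ and $Z(\partial W)$. Call an antichain *admissible* if it is a finite union of sets $J(\{w\},i)$. There are countably many admissible sets.

**Lemma 2.5 (Pruning)** *Let $\mathcal P$ be a family of admissible sets containing the empty set. Suppose that, whenever $J\in\mathcal P$ and $w\in T$ is comparable with no node of $J$, we have $J\cup J(\{w\},i)\in\mathcal P$ for some $i$. Then $\partial W\in\mathcal P$ for some finite subtree $W$.*

**Proof:** Start with $J$ empty and $W$ consisting of the root, marked as waiting. Repeatedly take a waiting node $w$ and unmark it. Add $J(\{w\},i)$ to $J$ as the hypothesis allows, and add the finitely many other children of $w$ in $T$ to $W$ as waiting nodes. The waiting nodes together with $J$ always form an antichain, so the hypothesis applies at each step. If the process never stopped, König's lemma would give an infinite branch. When it stops, $J=\partial W$. ∎

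A *field* is a random element $G$ of $\{0,1\}^\Gamma$ whose law is invariant under translations of $\Gamma$. Its *density* is $\operatorname{dens}G=\mathbb P(G(0)=1)$. Operations on fields act coordinatewise, and $\oplus$ is addition modulo 2. A function on $\{0,1\}^Y$ is applied to a field by restriction. Each Borel set $F\subset D$ gives a field $G_F(\gamma)=1_F(s+\gamma)$.

Let $J\subset T$ be an antichain whose nodes have lengths between $1$ and $k$. Define the homomorphism $\tau_J:\Gamma\to\mathbb R/\mathbb Z$ by $\tau_J(\gamma)=\sum_{v\in J}(\gamma_v)_1$, where $\gamma_v$ is the component of $\gamma$ in $C_v$. With $t$ uniform on $\mathbb R/\mathbb Z$, define the field
$$X_{J,k}(\gamma)=1\{t+\tau_J(\gamma)\notin[0,\eta_k)\}.$$
We have $\tau_J=0$ on $Y\setminus Z(J)$ and $\|\tau_J\|\ge\eta_k$ on $Z(J)$. Thus $X=X_{J,k}$ satisfies
$$\mathbb P(X(0)=0)=\eta_k,\qquad X=X(0)\text{ on }Y\setminus Z(J),\qquad X(0)=0\ \Rightarrow\ X=1\text{ on }Z(J).\tag{2}$$
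A field is *simple* if it is a Boolean combination of finitely many independent fields $X_{J,k}$, with each $J$ finite or admissible. Simple fields have countably many laws.

The next lemma is in the spirit of Rudin's counterexample. It uses the tribes function of Ben-Or and Linial (1985).

**Lemma 2.6 (A sparse field covers a random block)** *For $k\ge1$ and $0<\delta<1$ there is $M$ with the following property. Let $J_1,\dots,J_M\subset T$ be disjoint finite sets whose union is an antichain with lengths between $1$ and $k$. Then there are simple fields $A$ and $A'$ of density at most $\delta$ such that:*

*(a) with probability at least $1-\delta$, there is $b$ with $A=1$ on $Z(J_b)$;*

*(b) there are disjoint events $E_1,\dots,E_M$, each of probability at least $1/(3M)$, with $A'|_Y=1_{Z(J_b)}$ on $E_b$.*

**Proof:** Take independent copies $X_{b,c}$ of $X_{J_b,k}$, for $b\le M$ and $c\le R$, and consider the field $\max_c\min_bX_{b,c}$. Say that row $c$ has a zero at $b$ if $X_{b,c}(0)=0$. The sets $Z(J_b)$ are disjoint, so (2) gives two facts.

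- If the row has exactly one zero, at $b$, its minimum equals $1_{Z(J_b)}$ on $Y$.
- If the row has at least two zeros, its minimum vanishes on $Y$.

Put $\eta=\eta_k$. A row has no zero with probability $\rho_0=(1-\eta)^M$, and exactly one with probability $\rho_1=M\eta(1-\eta)^{M-1}$. Fix $\Lambda>0$ and take $R=\lceil\Lambda/\rho_1\rceil$. As $M\to\infty$, we have $R\rho_1\to\Lambda$, while the density is at most $R\rho_0\to0$.

For (a), take $\Lambda=\log(1/\delta)$. The probability that no row has exactly one zero is at most $e^{-\Lambda}=\delta$.

For (b), take $\Lambda=1$. Let $E_b$ be the event that one row has its only zero at $b$ and all other rows have at least two zeros. Then $M\,\mathbb P(E_b)=R\rho_1(1-\rho_0-\rho_1)^{R-1}\to1/e>1/3$. ∎

Let $\varphi$ assign a natural number to each finite subtree. The *moat* of $W$ is the finite set $\partial_\varphi W=\{wj\in\partial W:j<\varphi(W)\}$.

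**Lemma 2.7 (A sparse field covers a moat)** *For every $\varphi$ and $\delta>0$ there is a simple field $A$ of density at most $\delta$ such that, with probability at least $1-\delta$, $A=1$ on $Z(\partial_\varphi W)$ for some finite subtree $W$.*

**Proof:** For $J\subset T$, say that $(J,A)$ *closes* if there is a finite subtree $W$ such that every $v\in\partial_\varphi W$ either belongs to $J$ or has $A=1$ on $Z(\{v\})$. Call $J$ *easy* if, for every $\delta>0$, there is a simple field $A$ of density at most $\delta$ such that $(J,A)$ closes with probability greater than $1-\delta$. We must show that the empty set is easy.

We claim that if $J\cup J(\{w\},i)$ is easy for all $i$, then $J$ is easy. Fix $\delta\in(0,1)$, and take $M$ from Lemma 2.6 with $k=|w|+1$. Set $i_1=0$. Given $i_b$, choose a simple field $A_b$ of density at most $\delta/M$ such that $(J\cup J(\{w\},i_b),A_b)$ closes with probability greater than $1-\delta/M$. Moats are finite. So for $i_{b+1}>i_b$ large enough, the same holds for $(J\cup J_b,A_b)$, where
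$$J_b=J(\{w\},i_b)\setminus J(\{w\},i_{b+1}).$$
Take $A$ from Lemma 2.6(a) for these blocks, and make $A,A_1,\dots,A_M$ independent. Their maximum is simple, has density at most $2\delta$, and closes together with $J$ with probability greater than $1-2\delta$. This proves the claim.

If the empty set were not easy, Lemma 2.5 would apply to the family of admissible sets that are not easy. Some $\partial W$ would then fail to be easy. But $(\partial W,0)$ closes. ∎

The following is an elementary form of the transference used in ergodic theory.

**Lemma 2.8 (Fields are limits of targets)** *Let $g$ be a Borel function on $D$ with finitely many values, and let $A$ be a field independent of $s$. There are Borel functions $r_l:D\to\{0,1\}$ such that $(g(s+\gamma),r_l(s+\gamma))_{\gamma\in\Gamma}$ converges in law to $(g(s+\gamma),A(\gamma))_{\gamma\in\Gamma}$.*

**Proof:** By a diagonal argument, it suffices to treat one finite subgroup $H=(N^{-1}\mathbb Z/\mathbb Z)^d\subset\Gamma$. Choose a Borel map $\psi:D\to\{0,1\}^H$ that sends $\lambda$ to the law of $A|_H$. Let $[x]\in H$ be the lower corner of the grid cube containing $x$, and put $r_l(x)=\psi(lNx)([x])$. For $\gamma\in H$,
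$$r_l(s+\gamma)=\psi(lNs)([s]+\gamma).$$
For $a,b\in L^2(D)$ we have $\int a(x)b(lNx)\,dx\to\int a\int b$, by approximation with trigonometric polynomials. So $\psi(lNs)$ is asymptotically independent of the finite-valued pair $(g(s+\cdot)|_H,[s])$. Translating an independent copy of $A|_H$ by $[s]$ changes neither its law nor its independence from this pair. ∎

### 2.2 From a Learner to a Stable Score

Assume, for a contradiction, that $L$ is consistent for a sequence $y$ with range $Y$. Let $\mathcal N$ be the countable set consisting of the following laws on $\{0,1\}^Y$:

- the point masses at finitely supported patterns;
- the point masses at $1_{Z(J)}$, for $J$ admissible;
- the laws of $G_F(1-A)$, where $F$ is a finite union of dyadic cubes and $A$ is simple and independent of $G_F$.

We use Baire category in the manner of (del Junco and Rosenblatt, 1979).

**Lemma 2.9 (The score)** *There is an upper semicontinuous $h:\{0,1\}^Y\to[0,1]$ with these properties.*

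*(H1) $h(0)>0$.*

*(H2) $\mathbb E\,h(G_F)=0$ whenever $\lambda(F)\ge3/4$.*

*(H3) Let $\omega$ have a law in $\mathcal N$ and let $\varepsilon>0$. There is $\delta>0$ such that, for every field $A$ independent of $\omega$ with density at most $\delta$, both $\mathbb E\,h(\omega\oplus A)$ and $\mathbb E\,h(\omega(1-A))$ are at least $\mathbb E\,h(\omega)-\varepsilon$.*

**Proof:** We first remove the dependence of the learner on the shift. For $\omega\in\{0,1\}^Y$, take the integral over $D$ of the function $L_n((u+y_i,\omega(y_i))_{i\le n},\theta)$ and clip it to $[0,1]$. Let $m_n(\omega)$ be the mean of this number over uniform $u\in D$ and $\theta$. It depends on at most $n$ coordinates of $\omega$.

Apply consistency to each target $1_F(\cdot+t)$, $t\in D$. Fubini's theorem, the substitution $s=u+t$ and dominated convergence give
$$m_n(G_F)\to\lambda(F)\quad\text{almost surely, for every Borel }F.\tag{3}$$
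Let $K_N$ be the closed set $\{\omega:m_n(\omega)\le1/2\text{ for all }n\ge N\}$.

Let $\Sigma$ be the set of the four maps $\{0,1\}\to\{0,1\}$. The Borel functions $\beta:D\to\Sigma$, modulo null sets, form a complete metric space under the distance $\lambda(\beta\ne\beta')$. Write $(\beta_s\omega)(z)=\beta(s+z)(\omega(z))$ for $z\in Y$. For $\nu\in\mathcal N$, put
$$\Phi_{N,\nu}(\beta)=\mathbb P(\beta_s\omega\in K_N),\qquad\omega\sim\nu\text{ independent of }s.$$
Imposing only finitely many of the conditions that define $K_N$ gives a Lipschitz function of $\beta$. So $\Phi_{N,\nu}$ is a decreasing limit of continuous functions, and its continuity points form a comeagre set. Choose a common continuity point $\beta$ of all the $\Phi_{N,\nu}$ with $\lambda(\beta\ne\mathrm{id})<1/8$.

The pattern $\beta_s0$ is $G_F|_Y$ for a set $F$ of measure less than $1/8$. By (3), it belongs to some $K_N$ with positive probability. Fix this $N$ and define
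$$h(\omega)=\mathbb P_s(\beta_s\omega\in K_N).$$
This is a decreasing limit of continuous functions of $\omega$, so it is upper semicontinuous. It satisfies (H1).

For (H2), write the independent shift used by $G_F$ as $s+t$, with $t$ independent of $s$. Given $t$, the pattern $\beta_sG_F$ consists of the labels at $s+Y$ of the set $\{x:\beta(x)(1_F(x+t))=1\}$. This set has measure at least $5/8$. By (3), the pattern is almost surely outside $K_N$.

For (H3), let $\nu$ be the law of $\omega$. Choose $\delta$ such that $\Phi_{N,\nu}\ge\Phi_{N,\nu}(\beta)-\varepsilon$ within distance $2\delta$ of $\beta$. Apply Lemma 2.8 to $g=\beta$ and $A$, and put $\beta^l(x)(a)=\beta(x)(a\oplus r_l(x))$. For large $l$, $\beta^l$ is within $2\delta$ of $\beta$. Also, $\beta^l_s\omega$ converges in law to $\beta_s(\omega\oplus A)$. Since $K_N$ is closed,
$$\mathbb E\,h(\omega\oplus A)\ge\limsup_l\Phi_{N,\nu}(\beta^l)\ge\mathbb E\,h(\omega)-\varepsilon.$$
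The other inequality follows by using $a(1-r_l(x))$ in place of $a\oplus r_l(x)$. ∎

The threshold in the next lemma does not depend on the field, and the field may have any density.

**Lemma 2.10 (Distant children do not lower the score)** *Let $\alpha$ be a pattern whose point mass is in $\mathcal N$, let $W\subset T$ be finite and nonempty, and let $\varepsilon>0$. For all sufficiently large $i$, every field $G$ satisfies*
$$\mathbb P\big(h(\alpha\oplus G\,1_{Z(J(W,i))})<h(\alpha)-\varepsilon\big)\le\varepsilon.$$

**Proof:** Suppose that the inequality fails for arbitrarily large $i$. The set $O=\{h<h(\alpha)-\varepsilon\}$ is open, and $Z(J(W,i))$ decreases to the empty set as $i\to\infty$. We can therefore choose integers $i_1<i_2<\cdots$ and fields $G_b$ such that
$$\mathbb P(\alpha\oplus G_b1_{Z(J_b)}\in O)>\varepsilon,\qquad J_b=J(W,i_b)\setminus J(W,i_{b+1}).\tag{4}$$
We take $i_1$ larger than every entry of every node of $W$. Then $\bigcup_bJ_b$ is an antichain, with lengths at most $k=1+\max_{w\in W}|w|$.

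Let $H$ be the finite sum of the groups $C_v$ over the non-root prefixes $v$ of nodes of $W$. Let $\Gamma_b$ be the sum of the groups $C_u$ over the nodes $u$ having a prefix in $J_b$. The groups $H,\Gamma_1,\Gamma_2,\dots$ use disjoint sets of nodes, and $Z(J_b)\subset H+\Gamma_b$. Let $\pi_0$ and $\pi_b$ be the coordinate projections of $\Gamma$ onto $H$ and $H+\Gamma_b$.

Fix $\delta\in(0,1)$, and take $M$, $A'$ and $E_1,\dots,E_M$ from Lemma 2.6(b). Independently of these and of each other, take $G_1,\dots,G_M$ and a uniformly random function $U:H\to\{0,1\}$. Then
$$G^*(\gamma)=U(\pi_0\gamma)\oplus G_1(\pi_1\gamma)\oplus\dots\oplus G_M(\pi_M\gamma)$$
is a field. For $\gamma\in H+\Gamma_b$ we have $G^*(\gamma)=G_b(\gamma)\oplus U_b(\pi_0\gamma)$, where
$$U_b=U\oplus\bigoplus_{b'\ne b}G_{b'}|_H.$$
The function $U_b$ is uniform and independent of $G_b$. It vanishes identically with probability $2^{-|H|}$.

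The field $B=A'G^*$ has density at most $\delta$. On the event $E_b\cap\{U_b=0\}$, its restriction to $Y$ is $G_b1_{Z(J_b)}$. Summing (4) over these disjoint events gives
$$\mathbb P(\alpha\oplus B\in O)\ge\varepsilon\,2^{-|H|}/3.$$

Put $\kappa=\varepsilon^22^{-|H|}/6$. By upper semicontinuity there is a finite $Q\subset Y$ such that $h\le h(\alpha)+\kappa$ on all patterns agreeing with $\alpha$ on $Q$. Hence
$$\mathbb E\,h(\alpha\oplus B)\le h(\alpha)+\kappa+|Q|\delta-\varepsilon\,\mathbb P(\alpha\oplus B\in O)\le h(\alpha)-\kappa+|Q|\delta.$$
Neither $\kappa$ nor $Q$ depends on $\delta$. For small $\delta$ this contradicts (H3). ∎

**Lemma 2.11 (An empty moat determines the score)** *For every $\varepsilon>0$ there is $\varphi$ with the following property. For every field $G$, outside an event of probability at most $\varepsilon$, every finite subtree $W$ with $G=0$ on $Z(\partial_\varphi W)$ satisfies*
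$$|h(G)-h(G\,1_{Y_W})|\le\varepsilon.$$

**Proof:** Choose $\varepsilon_W>0$ with $\sum_W2^{|Y_W|}\varepsilon_W\le\varepsilon$. Take $\varphi(W)$ larger than all entries of nodes of $W$, and put $Z_W=Z(J(W,\varphi(W)))$. Increase $\varphi(W)$ until the following hold for each of the $2^{|Y_W|}$ patterns $\alpha$ supported in $Y_W$.

- Lemma 2.10 holds with $\varepsilon_W$ and $i=\varphi(W)$.
- We have $h\le h(\alpha)+\varepsilon$ on all patterns equal to $\alpha$ outside $Z_W$. This is possible by upper semicontinuity.

Outside an event of probability at most $\varepsilon$, we then have $|h(\alpha\oplus G1_{Z_W})-h(\alpha)|\le\varepsilon$ for all such pairs $(W,\alpha)$. If $G$ vanishes on $Z(\partial_\varphi W)$, then $G|_Y=\alpha\oplus G1_{Z_W}$ with $\alpha=G1_{Y_W}$. ∎

### 2.3 Proof of Theorem 2.4

**A dense field with positive score.** Let $\mathcal P$ be the family of admissible $J$ with $h(1_{Z(J)})>0$. It contains the empty set by (H1).

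Suppose that $J\in\mathcal P$ and that $w$ is comparable with no node of $J$. Then $Z(J(\{w\},i))$ is disjoint from $Z(J)$. Lemma 2.10, with $\alpha=1_{Z(J)}$, $G\equiv1$ and $\varepsilon=h(\alpha)/2$, shows that $J\cup J(\{w\},i)\in\mathcal P$ for large $i$.

By Lemma 2.5, $h(1_{Z(\partial W)})>0$ for some finite subtree $W$. Let $G_0=X_{\partial W,k}$, with $k=1+\max_{w\in W}|w|$. By (2), $G_0|_Y=1_{Z(\partial W)}$ with probability $\eta_k$. So $c=\mathbb E\,h(G_0)>0$.

Put $F_0=D$ and $A_0=1-G_0$. Then $G_0=G_{F_0}(1-A_0)$ and $\operatorname{dens}A_0\le1/32$.

**Replacing the field by a target.** Choose $\varepsilon_n>0$ with $\sum_{n\ge0}\varepsilon_n\le\min(c/20,1/32)$. We construct finite unions of dyadic cubes $F_n$ and simple fields $A_n$. Writing $G_n=G_{F_n}(1-A_n)$, with independent factors, we require
$$\operatorname{dens}A_{n+1}\le\varepsilon_n,\qquad\lambda(F_n\triangle F_{n+1})\le\operatorname{dens}A_n+\varepsilon_n,\qquad\mathbb E\,h(G_{n+1})\ge\mathbb E\,h(G_n)-10\varepsilon_n.\tag{5}$$

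Suppose that $F_n$ and $A_n$ are given, and write $\varepsilon=\varepsilon_n$. Take $\varphi$ from Lemma 2.11. Take $A=A_{n+1}$ from Lemma 2.7, independent of $G_n$, with $\delta\le\varepsilon$ so small that (H3) gives
$$\mathbb E\,h(G_n(1-A))\ge\mathbb E\,h(G_n)-\varepsilon.\tag{6}$$

There is a finite list of finite subtrees such that, with probability at least $1-2\varepsilon$, we have $A=1$ on $Z(\partial_\varphi W)$ for some $W$ in the list. Let $W(A)$ be the first such subtree. For a fixed pattern $\omega$, define
$$\Psi(\omega)=\mathbb E\big[h\big(\omega(1-A)1_{Y_{W(A)}}\big)\,;\ W(A)\text{ is defined}\big].$$
The function $\Psi$ depends on finitely many coordinates of $\omega$.

Let $G$ be any field independent of $A$. The field $G(1-A)$ vanishes on $Z(\partial_\varphi W(A))$ whenever $W(A)$ is defined. Lemma 2.11 therefore gives
$$|\mathbb E\,h(G(1-A))-\mathbb E\,\Psi(G)|\le4\varepsilon.\tag{7}$$
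Here $2\varepsilon$ accounts for $W(A)$ being undefined, $\varepsilon$ for the exceptional event of the lemma, and $\varepsilon$ for its error bound.

Now apply Lemma 2.8 to $1_{F_n}$ and $A_n$. The fields of the sets $F_n\setminus\{r_l=1\}$ converge in law to $G_n$, and $\lambda(r_l=1)\to\operatorname{dens}A_n$. Since $\Psi$ depends on finitely many coordinates, it is continuous, and $F\mapsto\mathbb E\,\Psi(G_F)$ is Lipschitz for the distance $\lambda(F\triangle F')$. Taking $l$ large and approximating by dyadic cubes, we obtain $F_{n+1}$ satisfying the second condition of (5) and
$$\mathbb E\,\Psi(G_{F_{n+1}})\ge\mathbb E\,\Psi(G_n)-\varepsilon.$$
Using (7) twice and then (6), we get
$$\mathbb E\,h(G_{n+1})\ge\mathbb E\,\Psi(G_n)-5\varepsilon\ge\mathbb E\,h(G_n(1-A))-9\varepsilon\ge\mathbb E\,h(G_n)-10\varepsilon.$$
This completes the construction.

**The limit.** By (5), the sets $F_n$ converge in measure to a Borel set $F$ with
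$$\lambda(F)\ge1-\tfrac1{32}-2\sum_n\varepsilon_n\ge\tfrac34.$$
Since $\operatorname{dens}A_n\to0$, the fields $G_n$ converge in law to $G_F$. As $h$ is bounded and upper semicontinuous,
$$\mathbb E\,h(G_F)\ge\limsup_n\mathbb E\,h(G_n)\ge c/2>0.$$
This contradicts (H2). ∎

## 3 SAMPLING METHODS AND APPLICATIONS

We now (i) list the sets $Y_T$ as low-discrepancy sequences, (ii) study the choice of the learner, and (iii) treat computable learners.

### 3.1 Low Discrepancy and Low Dispersion

Let $T_0$ be the tree of all nodes of length at most 2. Let $\mathcal T$ be the space of trees containing $T_0$, with the product topology. Replacing a tree $T$ by $T\cup T_0$ does not change its infinite branches.

The *discrepancy* of a finite list of points is the largest difference between the empirical frequency and the volume of a box anchored at $0$. Its *dispersion* is the largest distance from a point of the cube to the list.

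**Theorem 3.1 (Tree samplers)** *There is a computable, hence continuous, map $T\mapsto y^T$ from $\mathcal T$ to sequences of rational points such that $y^T$ has range $Y_T$. The first $n$ terms of $y^T$ have discrepancy $O((\log n)^d/n)$ and dispersion $O(n^{-1/d})$, with constants depending only on $d$. The sequence $y^T$ is UC if and only if $T$ has an infinite branch.*

**Proof:** First, $Y_{T_0}$ is dense. Given $x\in D$, the points $c\in C_{(0)}$ with $\|(x-c)_1\|\le\eta_2$ or $c\notin C^*_{(0)}$ form a proportion at most $5\eta_1<1$. Choose any other $c\in C_{(0)}$. As $j\to\infty$ we have $p_{(0,j)}\to\infty$, so $x$ is a limit of points of $c+C^*_{(0,j)}\subset Y_{T_0}$.

Let $(a_m)$ be the Halton sequence in the first $d$ prime bases $b_1,\dots,b_d$. Its first $n$ terms have discrepancy $O((\log n)^d/n)$ (Niederreiter, 1992, chapter 3). By the Chinese remainder theorem, any $\prod_ib_i^{e_i}$ consecutive terms visit every cell of the grid with sides $b_i^{-e_i}$. So the terms with $n/4\le m\le n/2$ have dispersion $O(n^{-1/d})$.

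Let $a'_m$ be the first point, in an effective listing of $Y_{T_0}$, within $2^{-m}$ of $a_m$ in the sup norm of $[0,1)^d$. Let $z_1,z_2,\dots$ effectively list the points of all the sets $Y_u$. Form $y^T$ from $(a'_m)$ by inserting one term after each $a'_{2^j}$, $j\ge1$: insert $z_j$ if $z_j\in Y_T$, and $0$ otherwise. The range is $Y_T$, and each term depends on the membership in $T$ of at most one node.

Among the first $n$ terms, only $O(\log n)$ are inserted or lie farther than $1/n$ from their Halton point. Changing each side of an anchored box by $1/n$ changes its volume by at most $d/n$. This proves the discrepancy bound. For large $n$, the first $n$ terms include all $a'_m$ with $n/4\le m\le n/2$, which proves the dispersion bound. The last assertion follows from Theorems 2.3 and 2.4. ∎

**Convergence in probability.** The computable sequence $y^{T_0}$ satisfies the hypotheses of Theorem 2.4 of (Teytaud et al., 2007) and is not UC. Convergence in probability, however, holds for any sequence whose discrepancy tends to 0. Apply (1) to the first $n$ points, with $m\to\infty$ slowly enough, and take expectations. This gives $\limsup_n\mathbb E\|\hat f-f\|_1\le3\|f-q\|_1$ for every continuous $q$. In particular, one histogram learner is consistent in probability for all the $y^T$.

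### 3.2 Choosing the Learner

A subset of a Polish space is *analytic* if it is the projection of a Borel set, and *coanalytic* if its complement is analytic. Coanalytic sets include the Borel sets, and they are closed under countable unions and Borel preimages. The trees with an infinite branch form a complete analytic set, which is therefore not coanalytic (Kechris, 1995, section 27.A). The map $T\mapsto T\cup T_0$ shows that the same holds within $\mathcal T$.

**Theorem 3.2 (No Borel criterion)** *The set of $T\in\mathcal T$ for which $y^T$ is UC is complete analytic. No coanalytic subset of $D^{\mathbb N}$ agrees with UC on all the sequences $y^T$. In particular, the set of UC sequences is not Borel.*

**Proof:** The first statement follows from Theorem 3.1. The preimage of such a coanalytic set under $T\mapsto y^T$ would be coanalytic, and it would be the set of trees in $\mathcal T$ with an infinite branch. ∎

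A *Borel rule* assigns a learner $L^y$ to each sequence $y$, so that each $L_n^y$ is jointly Borel in $y$, the data and $\theta$. The rule may inspect the whole infinite sequence. A single learner is a constant rule.

**Theorem 3.3 (No Borel choice of the learner)** *For every countable family of Borel rules, there is $T\in\mathcal T$ such that $y^T$ is UC but none of the rules gives a consistent learner for it.*

**Proof:** Code targets by sequences $q=(q_k)$ of dyadic step functions with rational values in $[0,1]$, and put $f_q=\limsup_kq_k$. Every target equals some $f_q$ almost everywhere. Each sample point is uniform, so changing a target on a null set almost surely changes no label.

For a given rule, the set of $(y,q,s,\theta)$ for which the outputs converge to $f_q$ is Borel. Its measure in $(s,\theta)$ is a Borel function of $(y,q)$. The rule succeeds at $y$ exactly when this measure is 1 for all $q$, which is a coanalytic condition.

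The set on which at least one rule of the family succeeds is thus coanalytic, and it contains only UC sequences. By Theorem 3.2 it misses some UC sequence $y^T$. ∎

### 3.3 Computable Learners

Call a learner *computable* if it is given by an oracle Turing machine as follows. The machine receives $n$, an integer $k$ and the binary expansions of the data and of $\theta$. It returns a rational dyadic step function within $2^{-k}$, in $L^2$, of the output of $L_n$.

By Theorem 2.3, $y^T$ has a computable consistent learner if $T$ is computable and has a computable infinite branch.

**Theorem 3.4 (The learner may have to be non-computable)** *In every dimension there is a computable sequence of rational points, with discrepancy $O((\log n)^d/n)$ and dispersion $O(n^{-1/d})$, that has a consistent histogram learner but no consistent computable learner.*

**Proof:** We use Kleene's theorem that the indices of computable trees with an infinite branch form a $\Sigma^1_1$-complete set, which is not $\Pi^1_1$ (Rogers, 1967, chapter 16). Again this remains true within $\mathcal T$.

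Let $a$ be an index of a computable tree $T\in\mathcal T$; being such an index is an arithmetical condition. Let $e$ be a machine and $q$ a code for a target. Consider the following event: on the sample given by $y^T$, $f_q$, $s$ and $\theta$, the machine $e$ defines an output for every $n$, and these outputs converge to $f_q$ in $L^2$.

This event is arithmetical in $(a,e,q,s,\theta)$. Indeed, the digits of the labels are arithmetical in $(a,q,s)$, and $L^2$ distances from step functions to $f_q$ are arithmetical in $q$ by dominated convergence. The statement that an arithmetical event has probability 1 is itself arithmetical in the remaining parameters, by induction on the quantifiers and continuity of measure.

So the statement "there is $e$ such that, for all $q$, the event has probability 1" is $\Pi^1_1$ in $a$. A machine satisfying it defines a consistent learner, if we output $0$ wherever the machine fails. The statement therefore implies that $T$ has an infinite branch, by Theorem 2.4.

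By Kleene's theorem the converse fails for some computable $T\in\mathcal T$ with an infinite branch. The sequence $y^T$ has the required properties, by Theorems 2.3 and 3.1. ∎

## 4 CONCLUSION

For one uniform shift, noiseless labels and almost sure convergence, we have three conclusions.

1. **Discrepancy and dispersion do not decide UC.** The sequences $y^T$ obey the same bounds and agree at all but $O(\log n)$ of their first $n$ positions. Even so, no Borel condition separates the UC ones from the others.
2. **Knowing the sampler does not provide the learner.** A histogram suffices once an infinite branch is known, but no Borel rule finds a consistent learner in every UC case.
3. **Computability of the learner is a real restriction.** The definition of (Teytaud et al., 2007) is strictly stronger than its Borel version, already for computable low-discrepancy sequences.

We have determined the exact complexity of UC only on the family $(y^T)$. We do not know whether the set of all UC sequences is analytic, or whether Theorem 2.4 remains true with finitely many independent shifts.
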